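\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\N}{\mathbb N}\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}\newcommand{\R}{\mathbb R}
\newcommand{\BC}{\mathrm{BC}}\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}\newcommand{\ul}[1]{\underline{#1}}

\begin{document}
\title[Extreme expectations of Bernoulli convolutions]
{Extreme expectations of Bernoulli convolutions given a large even number $r$
of moments can need semidefinite programs of size $n^{\Omega(r)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Mattner (2022), an expectation can be maximised over the
convolutions of $n$ Bernoulli laws with prescribed first $r$ moments by
comparing, for fixed $r$, just $O(n^{r+1})$ shifted convolutions of binomials.
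We show that, in the worst case, no linear or semidefinite program lowers this
exponent by more than a constant factor: for every large even $r$ and all
$n\ge n_0(r)$, there are moments for which the convex hull of the admissible
laws has no semidefinite lift of size below $n^{\vartheta r}$. Here
$\vartheta>0$ is an absolute constant, and no unproved hypothesis is used.

The equivalent nonprobabilistic problem is to maximise a symmetric multiaffine
function given the first $r$ power sums. For rational data, its exact solution
is shown to be NP-hard, and W[1]-hard in the parameter $r$. Under the
exponential time hypothesis, the best exponent of the running time is of order
$r$ for large even $r$.
\end{abstract}
\maketitle

\section{Introduction and results}

For $p\in[0,1]^n$, let $\BC_p$ be the \emph{Bernoulli convolution} with
parameter $p$, that is, the law on $\{0,\ldots,n\}$ with generating function
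$\prod_{i=1}^n(1-p_i+p_iz)$. We write $\BC_p\,g$ for the expectation of a
function $g$ under this law, and $\kappa_\ell$ for the $\ell$th cumulant.
Prescribing the first $r$ moments amounts to restricting $p$ to a set
\[
 D(n,c)\coloneqq\{p\in[0,1]^n:\kappa_\ell(\BC_p)=c_\ell
 \text{ for }\ell=1,\ldots,r\}
\]
with $c\in\R^r$. If this set is nonempty, then the best upper bound for the
expectation of $g$ is
\begin{equation}\label{Eq:max}
 \max_{p\in D(n,c)}\BC_p\,g .
\end{equation}

Mattner (2022, Theorem 1.1), extending the case $r=1$ due to Chebyshev (1846)
and Hoeffding (1956), proved that \eqref{Eq:max} is attained at some $p$ having
at most $r$ distinct coordinate values in $]0,1[$. This leaves few candidates.
If these values are $q_1,\ldots,q_{r'}$, and if their multiplicities and that
of $1$ are given, then the first $r'$ constraints have a nonsingular Jacobian
of Vandermonde type, and B\'ezout's theorem allows at most $r'!$ such vectors
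$q$. Hence
\[
 \cP(n,c)\coloneqq\operatorname{conv}\{\BC_p:p\in D(n,c)\}\subseteq\R^{n+1}
\]
is a polytope with at most $(r+1)!\,(n+1)^{r+1}$ vertices.

One may hope for a much shorter route to \eqref{Eq:max}. Counting vertices
cannot exclude this, since a product of $r$ simplices with $n$ vertices each has
$n^r$ vertices, but is described by $rn$ inequalities and is trivial to
optimise over. We show that, for general $g$ and $c$, an exponent of order $r$
is nevertheless unavoidable.

We need some notation. Let $\ul n\coloneqq\{1,\ldots,n\}$, and let $|\cdot|$ be
the Euclidean norm. For a real vector $x$, let
$S_\ell(x)\coloneqq\sum_ix_i^\ell$, and let $E_\ell(x)$ be the $\ell$th
elementary symmetric function, which is zero if $\ell$ exceeds the number of
coordinates. The \emph{symmetric multiaffine} functions are the linear
combinations of the $E_\ell$. By Mattner (2022, Lemmas 2.2--2.5),
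\begin{equation}\label{Eq:dictionary}
 \kappa_\ell(\BC_p)=\sum_{k=1}^\ell a_{\ell,k}S_k(p),\qquad
 E_\ell(p)=\BC_p\tbinom{\cdot}{\ell},
\end{equation}
with recursively computable integers $a_{\ell,k}$, where $a_{\ell,\ell}\ne0$.
So \eqref{Eq:max} is the maximum of an arbitrary symmetric multiaffine function
given $S_1,\ldots,S_r$, and rational data can be converted between the two
formulations in polynomial time.

A polytope has a \emph{semidefinite lift of size $s$} if it is an affine image
of the intersection of an affine space with the cone of positive semidefinite
$s\times s$ matrices. Using only diagonal matrices gives the \emph{linear
lifts}. A lift of $\cP(n,c)$ is thus a semidefinite or linear program which
yields \eqref{Eq:max} for every $g$, with only its objective function depending
on $g$. The vertex count above gives a linear lift of size at most
$(r+1)!\,(n+1)^{r+1}$.

\begin{Thm}\label{Thm:lifts}
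There is an absolute constant $\vartheta>0$ with the following property. For
every sufficiently large even $r$ and every $n\ge n_0(r)$, there is a
$c\in\Q^r$ with $D(n,c)\ne\emptyset$ such that each semidefinite lift, and
hence each linear lift, of $\cP(n,c)$ has size at least $n^{\vartheta r}$.
\end{Thm}

To treat arbitrary algorithms, consider the following \emph{threshold problem}.
The input consists of $n,r\in\N$, a vector $c\in\Q^r$ with
$D(n,c)\ne\emptyset$, and the list of values of a function
$g:\{0,\ldots,n\}\to\Q$. One has to decide whether \eqref{Eq:max} is at least
$1$. If $L$ is the binary length of the input, then Mattner's theorem solves
this problem in time $L^{O(r)}$. Indeed, each of the at most $(n+1)^{r+1}$
multiplicity patterns leads to a system of polynomial equations and
inequalities in $r$ real unknowns, whose solvability can be decided within this
time by Renegar (1992).

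\begin{Thm}\label{Thm:algorithms}
The following statements hold, even if \eqref{Eq:max} is promised to be either
at least $1$ or at most $0$.
\begin{enumerate}
\item[(a)] The threshold problem is NP-hard, already for $n\le2r$.
\item[(b)] It is W[1]-hard with respect to the parameter $r$.
\item[(c)] If the exponential time hypothesis is true, then there is a
 $\vartheta'>0$ such that, for each fixed sufficiently large even $r$, the
 problem cannot be solved in time $O(L^{\vartheta'r})$.
\end{enumerate}
\end{Thm}

We use the exponential time hypothesis in an equivalent form due to
Impagliazzo, Paturi and Zane (2001): for some $\delta>0$, satisfiability of
3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

Both theorems rest on the next one, apart from
Theorem~\ref{Thm:algorithms}(a), which uses only a part of its proof. It says
that $8t+2$ moments suffice to imitate any $t$ Boolean constraints, each
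involving a number of variables of order $\log n$.

\begin{Thm}\label{Thm:embedding}
Let $t,w\in\N$, let $r\ge8t+2$ be even, and let $V_1,\ldots,V_t$ be subsets of
a finite set $V$, each with at most $w$ elements. There are an integer
$n\le C_r2^{24w}$, with $C_r$ depending only on $r$, and a function
$e:\{0,1\}^V\to[0,\frac14]$ such that the following holds for every rational
$\eps>0$.

There are $c\in\Q^r$ and points $p(\sigma)\in D(n,c)$, for
$\sigma\in\{0,1\}^V$, such that for every function
\[
 \varphi(\sigma)=\sum_{i=1}^t\varphi_i(\sigma|_{V_i})
 \quad\text{with}\quad\varphi_i:\{0,1\}^{V_i}\to\{0,1\}
\]
some $g:\{0,\ldots,n\}\to\Q$ satisfies
\begin{equation}\label{Eq:embedding}
 \max_{p\in D(n,c)}\BC_p\,g\le\max\varphi+\eps,\qquad
 \big|\BC_{p(\sigma)}\,g-\varphi(\sigma)+e(\sigma)\big|\le\eps
 \ \text{ for all }\sigma .
\end{equation}
Given the $V_i$ and the tables of the $\varphi_i$, one can compute $n,c,g$ in
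time polynomial in $n$ and the length of $\eps$, with an absolute exponent.
\end{Thm}

These results concern exact optimisation in the worst case. We allow very large
values of $g$, and we claim nothing about approximating \eqref{Eq:max} within a
fixed fraction of $\max|g|$, or about special functions such as indicators of
half-lines. The best constants $\vartheta$ and $\vartheta'$ are not determined
here.

Mattner's theorem is related to the degree principle of Timofte (2003) and
Riener (2012), which Diakonikolas, Kane and Stewart (2016) applied to
algorithms for Bernoulli convolutions. Riener and Schabert (2022) showed that
generic affine slices of the set of real-rooted polynomials have polyhedral
convex hulls. The closest earlier lower bounds known to us are those of Lien
and Schabert (2024), on the number of multiplicity patterns needed in a test
set for the degree principle. They concern methods which enumerate patterns,
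whereas Theorems~\ref{Thm:lifts} and~\ref{Thm:algorithms} cover all lifts and
all algorithms, respectively. In the instances used for
Theorem~\ref{Thm:algorithms}, all real solutions of the power sum equations lie
in $]0,1[^n$. So that theorem also applies to linear optimisation over the
monic real-rooted polynomials with $r$ further leading coefficients prescribed.

The proofs are arranged as follows. In
Lemmas~\ref{Lem:sphere}--\ref{Lem:Cauchy}, suitable moments force the $p_i$
into small clusters. The skewness of a cluster serves as a discrete variable,
and the moment constraints couple these variables through a Cauchy matrix.
Lemmas~\ref{Lem:congruences} and~\ref{Lem:array} show that this special
coupling can express arbitrary constraints, with only a constant factor lost in
the number of variables. Theorem~\ref{Thm:lifts} then follows from
Theorem~\ref{Thm:embedding} and a general lower bound of Lee, Raghavendra and
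Steurer (2015). Lemma~\ref{Lem:congruences} uses a form of Kronecker
substitution, and Lemma~\ref{Lem:array} uses the routing idea of Clos (1953).
For lower bounds on filling arrays with admissible rows and columns, see also
Gourv\`es, Harutyunyan, Lampis and Melissinos (2021).

\section{Proofs}

For an integer $M\ge3$ and $y\in\R^M$, put $\gamma(y)\coloneqq S_3(y)/M$, and
let
\[
 \Sigma_M\coloneqq\{y\in\R^M:S_1(y)=0,\ S_2(y)=M\},\qquad
 \Gamma_M\coloneqq\Big\{\frac{M-2k}{\sqrt{k(M-k)}}:k\in\ul{M-1}\Big\}.
\]
The points of $\Gamma_M$ have modulus at most $\sqrt M$ and mutual distances at
least $4/M$. We call a vector \emph{two-valued} if its coordinates take exactly
two values.

\begin{Lem}\label{Lem:sphere}
\textup{(a)} The values of $\gamma$ at the two-valued points of $\Sigma_M$ form
the set $\Gamma_M$.

\textup{(b)} For every rational polynomial $h$, there is a rational symmetric
multiaffine $H$ with $H(y)=h(\gamma(y))$ for all two-valued $y\in\Sigma_M$. It
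can be computed in time polynomial in $M$ and the length of the coefficient
list of $h$.

\textup{(c)} If $H$ is symmetric multiaffine and $\chi:\R\to\R$ is convex, then
$H+\chi\circ\gamma$ attains its maximum over $\Sigma_M$ at a two-valued point.
\end{Lem}
\begin{proof}
(a) The two-valued points of $\Sigma_M$ are those with $k$ coordinates equal to
$a\coloneqq\sqrt{(M-k)/k}$ and $M-k$ coordinates equal to $-1/a$, for some
$k\in\ul{M-1}$. For these, $\gamma=a-1/a=(M-2k)/\sqrt{k(M-k)}$.

(b) For such a point,
$E(u)\coloneqq\sum_\ell E_\ell(y)u^\ell=(1+au)^k(1-u/a)^{M-k}$ satisfies
$(1+\gamma u-u^2)E'(u)=-MuE(u)$. Thus $E_\ell(y)=P_\ell(\gamma)$ for all
$\ell\ge0$, where $P_0=1$, $P_1=0$, and
\[
 (\ell+1)P_{\ell+1}(\gamma)
 =-\ell\gamma P_\ell(\gamma)-(M-\ell+1)P_{\ell-1}(\gamma)
 \quad\text{for }\ell\ge1 .
\]
We get $P_2=-M/2$, and inductively $\deg P_\ell=\ell-2$ for $\ell\ge2$. Expand
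$h$ in the basis $P_2,P_3,\ldots$, and replace each $P_\ell$ by $E_\ell$.

(c) Let $y^*$ be a maximiser, and let $\chi_0\le\chi$ be affine with equality
at $\gamma(y^*)$. On $\Sigma_M$ we have $\gamma=3E_3/M$, so that
$H+\chi_0\circ\gamma$ agrees there with a symmetric multiaffine function. We
apply Mattner (2022, Theorem 1.2), the version of his theorem for an arbitrary
interval, with $r=2$ and the interval $[-M,M]$. No point of $\Sigma_M$ has a
coordinate $\pm M$, and none is constant. Hence $H+\chi_0\circ\gamma$ has a
two-valued maximiser, and this also maximises $H+\chi\circ\gamma$.
\end{proof}

For the next lemma, let integers $M\ge3$ and $N>T\ge1$ be given, together with
distinct rational \emph{nodes} $z_1,\ldots,z_N\in\mathopen]0,1\mathclose[$ and
nonzero rationals $a_1,\ldots,a_T$. Let $\Lambda$ be $M+N$ plus the binary
length of the rational data. Up to the end of the proof of
Lemma~\ref{Lem:Cauchy}, the notation $X=O(Z)$ means $|X|\le2^{\Lambda^C}Z$ for
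an absolute constant $C$, and $\eta>0$ is called \emph{small} if
$\eta\le2^{-\Lambda^C}$ for a sufficiently large absolute $C$. Thus sums and
products of polynomially many quantities which are uniformly $O(1)$ are again
$O(1)$, and so are reciprocals of nonzero rationals of polynomial length.

Put $m_j\coloneqq M$ for $j\le T$ and $m_j\coloneqq4$ for $j>T$, and let
$n\coloneqq\sum_jm_j$ and $r\coloneqq2N$. We split vectors $y\in\R^n$ into
blocks $y_j\in\R^{m_j}$. Let
\begin{equation}\label{Eq:b}
 \omega(z)\coloneqq\prod_{j=1}^N(z-z_j),\qquad
 \omega_j\coloneqq\omega'(z_j),\qquad
 b_j\coloneqq\tfrac23M\omega_j^2a_j^3\ \text{ for }j\le T,
\end{equation}
and
\[
 v_k(y)\coloneqq M\ \text{ for }k\in\ul T,\qquad
 v_k(y)\coloneqq v_0+\frac1{\omega_k^2}\sum_{j=1}^T
 \frac{b_j\gamma(y_j)}{z_k-z_j}\ \text{ for }k>T .
\]
Here $v_0=O(1)$ is an integer so large that all $v_k(y)$ are at least $1$
whenever the coordinates of $y_1,\ldots,y_T$ lie in $[-M,M]$. Finally, let
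\[
 G(y)\coloneqq\big(S_1(y_k),\,S_2(y_k)-v_k(y)\big)_{k\in\ul N}\in\R^{2N},
 \qquad Y\coloneqq\{y\in\R^n:G(y)=0\}.
\]

\begin{Lem}\label{Lem:clusters}
For every small rational $\eta>0$, there are $c\in\Q^r$ and rational symmetric
multiaffine functions $F_{j,\ell}$ on $\R^n$ with the following property. For
each $p\in D(n,c)$ there is a $y\in Y$, and for each $y\in Y$ there is a
$p\in D(n,c)$, such that
\[
 F_{j,\ell}(p)=E_\ell(y_j)+O(\eta)\quad\text{for }j\in\ul N
 \text{ and }0\le\ell\le m_j .
\]
One can compute $c$ and the $F_{j,\ell}$ in time polynomial in $\Lambda$ and
the length of $\eta$.
\end{Lem}
\begin{proof}
Put $\rho_j\coloneqq a_j\eta^2$ and $\beta_j\coloneqq M\rho_j^2$ for $j\le T$.
Put $\rho_j\coloneqq\eta^3$ and $\beta_j\coloneqq v_0\rho_j^2$ for $j>T$. By
\eqref{Eq:dictionary}, we can choose $c$ so that the equations defining
$D(n,c)$ are equivalent to
\begin{equation}\label{Eq:moments}
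 \sum_{i=1}^n\psi(p_i)=\sum_{j=1}^N
 \Big(m_j\psi(z_j)+\frac{\beta_j}2\psi''(z_j)\Big)
 \quad\text{for all polynomials $\psi$ with }\deg\psi\le2N .
\end{equation}

\emph{Step 1: The clusters.} Let $p\in\R^n$ satisfy \eqref{Eq:moments}. Taking
$\psi=\omega^2$ gives $\sum_i\omega(p_i)^2=O(\eta^4)$. So each $p_i$ is within
$O(\eta^2)$ of a node, and in particular lies in $]0,1[$. Taking for $\psi$ the
Lagrange polynomial $\omega(z)/(\omega_j(z-z_j))$ shows that the number of
coordinates near $z_j$ is $m_j+O(\eta^2)$, and hence equals $m_j$. After
permuting the coordinates, we can therefore write
\begin{equation}\label{Eq:py}
 p_{j,i}=z_j+\rho_jy_{j,i}\quad\text{for }j\in\ul N,\ i\in\ul{m_j},
\end{equation}
with $\rho_jy_{j,i}=O(\eta^2)$.

\emph{Step 2: The equations for $y$.} By Hermite interpolation of the
derivatives, there are polynomials $\phi_k,\psi_k$ of degree at most $2N$ with
\[
 \phi_k'(z_j)=\delta_{jk},\quad\phi_k''(z_j)=0,\quad
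 \psi_k'(z_j)=0,\quad\psi_k''(z_j)=2\delta_{jk}\quad\text{for }j,k\in\ul N .
\]
Together with $1$, they span all polynomials of degree at most $2N$. Explicitly,
\begin{equation}\label{Eq:third}
 \psi_k'(z)=\frac{2\,\omega(z)^2}{\omega_k^2(z-z_k)},\qquad\text{so that}\qquad
 \frac{\psi_k'''(z_j)}{3!}=\frac{2\,\omega_j^2}{3\,\omega_k^2(z_j-z_k)}
 \quad\text{for }j\ne k .
\end{equation}
For any $p$ and $y$ related by \eqref{Eq:py}, Taylor expansion at the nodes
shows that \eqref{Eq:moments} holds if and only if, for all $k\in\ul N$,
\begin{align}
 \rho_kS_1(y_k)+\sum_{j=1}^N\sum_{\ell=3}^{2N}
  \frac{\phi_k^{(\ell)}(z_j)}{\ell!}\rho_j^\ell S_\ell(y_j)&=0,
  \label{Eq:first}\\
 \rho_k^2S_2(y_k)+\sum_{j=1}^N\sum_{\ell=3}^{2N}
  \frac{\psi_k^{(\ell)}(z_j)}{\ell!}\rho_j^\ell S_\ell(y_j)&=\beta_k .
  \label{Eq:second}
\end{align}
For the vector $y$ from Step 1, the double sums are $O(\eta^6)$, and so
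\eqref{Eq:second} yields $y=O(1)$.

Divide \eqref{Eq:first} by $\rho_k$ and \eqref{Eq:second} by $\rho_k^2$. Every
term of the double sums then contains a positive power of $\eta$, except for
the terms of \eqref{Eq:second} with $k>T$, $j\le T$ and $\ell=3$. By
\eqref{Eq:b} and \eqref{Eq:third}, these add up to $v_0-v_k(y)$. The system
therefore takes the form
\begin{equation}\label{Eq:perturbed}
 G(y)=\eta R(y,\eta),
\end{equation}
where $R$ is a polynomial map which is $O(1)$ for $y=O(1)$ and $0<\eta\le1$.

\emph{Step 3: Comparison with $Y$.} For $y\in Y$ and
$u\in U\coloneqq[-\frac12,\frac12]^{2N}$, define $y^u$ by
\[
 y^u_{k,i}\coloneqq\frac{u_{k,1}}{m_k}+\tau_ky_{k,i},\qquad\text{where }
 \tau_k>0\text{ and }
 \tau_k^2v_k(y)=v_k(y^u)+u_{k,2}-\frac{u_{k,1}^2}{m_k}.
\]
This is done first for $k\le T$, where $v_k$ is constant, and then for $k>T$,
where $v_k$ depends only on the blocks already defined. The last right hand
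side is positive by the choice of $v_0$. The map $u\mapsto y^u$ is continuous,
with $G(y^u)=u$ and $y^u=y+O(|u|)$. Conversely, every $y'$ with
$u\coloneqq G(y')\in U$ equals $y^u$ for some $y\in Y$, obtained by centring
and rescaling its blocks in the same order.

It follows that the solution of \eqref{Eq:perturbed} belonging to any
$p\in D(n,c)$ lies within $O(\eta)$ of $Y$. On the other hand, let $y\in Y$.
For small $\eta$, the continuous map $u\mapsto\eta R(y^u,\eta)$ sends $U$ into
itself. By Brouwer's theorem it has a fixed point $u$, and $u=O(\eta)$. Then
$y^u=y+O(\eta)$ solves \eqref{Eq:perturbed}, and gives a point of $D(n,c)$
through \eqref{Eq:py}.

\emph{Step 4: The functions $F_{j,\ell}$.} Let $(-1)^\ell F_{j,\ell}(p)$ be the
coefficient of $X^{m_j-\ell}$ in
\[
 \rho_j^{-m_j}\prod_{k\ne j}(z_j-z_k)^{-m_k}\prod_{i=1}^n(z_j+\rho_jX-p_i).
\]
It is symmetric multiaffine in $p$. Under \eqref{Eq:py} with $y=O(1)$, the
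displayed polynomial is
\[
 \prod_{i=1}^{m_j}(X-y_{j,i})\cdot\prod_{k\ne j}\prod_{i=1}^{m_k}
 \Big(1+\frac{\rho_jX-\rho_ky_{k,i}}{z_j-z_k}\Big),
\]
and the double product is $1+O(\eta)$ coefficientwise. Hence
$F_{j,\ell}(p)=E_\ell(y_j)+O(\eta)$, which remains true if $y$ is changed by
$O(\eta)$. Step 3 completes the proof.
\end{proof}

We call a matrix $A$ with $T$ columns \emph{Cauchy-like} if it is given in the
form
\[
 A_{sj}=\frac{d_sb_j}{\zeta_s-z_j}
\]
with rational $d_s,b_j,\zeta_s,z_j$, where the $z_j$ differ from each other and
from all $\zeta_s$. Every single rational row can be written in this way.

\begin{Lem}\label{Lem:Cauchy}
Let $A$ be Cauchy-like with $T$ columns. Let $M\ge3$, $N\ge2T+1$ and $W\ge1$ be
integers, let $\eps>0$ be rational, and put $n\coloneqq TM+4(N-T)$ and
$r\coloneqq2N$. There are $c\in\Q^r$ and points $p(\gamma)\in D(n,c)$, for
$\gamma\in\Gamma_M^T$, such that for every function
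\[
 \Psi(\gamma)=\sum_{j=1}^Th_j(\gamma_j)-|A\gamma|^2
 \quad\text{with}\quad h_j:\Gamma_M\to\{-W,\ldots,W\}
\]
some $g:\{0,\ldots,n\}\to\Q$ satisfies
\[
 \max_{p\in D(n,c)}\BC_p\,g\le\max_{\Gamma_M^T}\Psi+\eps,\qquad
 |\BC_{p(\gamma)}\,g-\Psi(\gamma)|\le\eps\ \text{ for }\gamma\in\Gamma_M^T .
\]
Both $c$ and $g$ can be computed in time polynomial in $M$, $N$ and the length
of the data $A,W,\eps$.
\end{Lem}
\begin{proof}
Here $\Lambda$ is $M+N$ plus the length of $A,W,\eps$. After an affine
substitution of all $z_j$ and $\zeta_s$, which only rescales the $d_s$, we may
assume $z_1,\ldots,z_T\in\mathopen]0,1\mathclose[$. Choose further distinct
rational nodes $z_{T+1},\ldots,z_N$ of polynomial length in this interval, so
that each of the $T+1$ components of $]0,1[\,\setminus\{z_1,\ldots,z_T\}$
contains exactly one of $z_{T+1},\ldots,z_{2T+1}$.

We make two approximations, each changing $\Psi$ by at most $\eps/3$ on
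$\Gamma_M^T$. First, by approximating cube roots, we replace the $b_j$ by
numbers of the form \eqref{Eq:b}, with nonzero rationals $a_j$ of polynomial
length. Second, we replace each $h_j$ by its interpolation polynomial on
$\Gamma_M$, with the coefficients rounded to rationals. By the bounds on the
size and spacing of $\Gamma_M$, a length polynomial in $\Lambda$ suffices here,
uniformly in the $h_j$. From now on, $A$, $h_j$ and $\Psi$ denote the modified
objects.

There are rationals $\lambda_k\ge0$, for $k>T$, with
\begin{equation}\label{Eq:balance}
 \sum_s\frac{d_s^2}{\zeta_s-z_j}+\sum_{k>T}\frac{\lambda_k}{z_k-z_j}=0
 \quad\text{for }j\in\ul T .
\end{equation}
To see this, put $\lambda_k=0$ for $k>2T+1$. The remaining system has a
rational solution, because Cauchy matrices have full rank. The residues of
$\prod_{j=1}^T(z-z_j)/\prod_{k=T+1}^{2T+1}(z-z_k)$ solve the homogeneous
system, and they are positive since zeros and poles interlace. Adding a large
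multiple of them gives a nonnegative solution.

For $\gamma\in\R^T$, let
\[
 \Phi_\gamma(z)\coloneqq\sum_{j=1}^T\frac{b_j\gamma_j}{z-z_j},\qquad
 \chi(\gamma)\coloneqq\sum_{k>T}\lambda_k
 \big(\omega_k^2v_0+\Phi_\gamma(z_k)\big)^2 .
\]
Then $\chi$ is convex, and $|A\gamma|^2=\sum_sd_s^2\Phi_\gamma(\zeta_s)^2$. By
\eqref{Eq:balance} and the identity
\[
 \frac1{(z-z_i)(z-z_j)}=\frac1{z_i-z_j}\Big(\frac1{z-z_i}-\frac1{z-z_j}\Big),
\]
the polynomial $\chi(\gamma)+|A\gamma|^2$ contains no term $\gamma_i\gamma_j$
with $i\ne j$. Thus
\begin{equation}\label{Eq:diagonal}
 \chi(\gamma)+|A\gamma|^2=\sum_{j=1}^T\chi_j(\gamma_j)
\end{equation}
with rational polynomials $\chi_j$ of degree at most two. Let $H_j$ correspond
to $h_j-\chi_j$ as in Lemma~\ref{Lem:sphere}(b), and put
\[
 F(y)\coloneqq\sum_{j=1}^TH_j(y_j)+16\sum_{k>T}\lambda_k\omega_k^4E_4(y_k).
\]

Let $y\in Y$ and $k>T$. The inequality of the arithmetic and geometric means
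gives $16E_4(y_k)\le S_2(y_k)^2=v_k(y)^2$. Equality holds for the admissible
block
\begin{equation}\label{Eq:four}
 y_k=\tfrac12\sqrt{v_k(y)}\,(1,1,-1,-1).
\end{equation}
Consequently
\[
 F(y)\le\sum_{j=1}^TH_j(y_j)+\chi\big(\gamma(y_1),\ldots,\gamma(y_T)\big),
\]
with equality if \eqref{Eq:four} holds for all $k>T$. By
Lemma~\ref{Lem:sphere}(c), applied to one block after the other, the right hand
side attains its maximum over $\Sigma_M^T$ at two-valued blocks. At such blocks
it equals $\Psi(\gamma(y_1),\ldots,\gamma(y_T))$, by \eqref{Eq:diagonal}. Hence
$\max_YF=\max\Psi$. Moreover, for each $\gamma\in\Gamma_M^T$,
Lemma~\ref{Lem:sphere}(a) and \eqref{Eq:four} provide a point of $Y$, not
depending on the $h_j$, at which $F$ equals $\Psi(\gamma)$.

Now apply Lemma~\ref{Lem:clusters}, and let $p(\gamma)$ correspond to the point
just mentioned. The function $F$ is a linear combination of the $E_\ell(y_j)$,
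with coefficients which are $O(1)$ uniformly in the $h_j$. Replacing each
$E_\ell(y_j)$ by $F_{j,\ell}(p)$ gives, by \eqref{Eq:dictionary}, a function
$\BC_p\,g$ with rational $g$. The resulting errors $O(\eta)$ are at most
$\eps/3$ for $\eta=2^{-\Lambda^C}$ with a large absolute integer $C$. This
$\eta$, and hence $c$ and the $p(\gamma)$, do not depend on the $h_j$.
Computing $c$ and $g$ requires only the approximation of square and cube roots,
rational linear algebra, and arithmetic with univariate polynomials, all with
data of polynomial length.
\end{proof}

The two remaining lemmas are combinatorial. For $t\in\N$ and an integer
$q\ge2$, put
\begin{equation}\label{Eq:BK}
 Q\coloneqq\{0,\ldots,q-1\},\qquad B\coloneqq t!^3q+2t,\qquad
 K\coloneqq(2B)^{2t}\ge8t^3 .
\end{equation}
We say that $y\in\Z$ \emph{carries the word $x\in Q^t$ in row $i$} if
$y\equiv t!^2x_j\pmod{B+j-i}$ for all $j\in\ul t$. It \emph{carries $x$ in
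column $j$} if $y\equiv t!^2x_i\pmod{B+j-i}$ for all $i\in\ul t$. All these
moduli exceed $t!^3q$, so an integer carries at most one word in a given row or
column.

\begin{Lem}\label{Lem:congruences}
There is an explicit Cauchy-like $t\times2t$ matrix $A^0$, with integer entries
of modulus at most $K^2$, which has the following properties.

\textup{(a)} For every array $x\in Q^{t\times t}$, there is a
$y\in\{-K,\ldots,K\}^{2t}$ with $A^0y=0$ such that, for all $i,j\in\ul t$,
$y_i$ carries $x_{i\cdot}$ in row $i$ and $y_{t+j}$ carries $x_{\cdot j}$ in
column $j$.

\textup{(b)} Let $y\in\Z^{2t}$ with $A^0y=0$, and let $x,x'\in Q^{t\times t}$.
If each $y_i$ carries $x_{i\cdot}$ in row $i$ and each $y_{t+j}$ carries
$x'_{\cdot j}$ in column $j$, then $x=x'$.
\end{Lem}
\begin{proof}
Put $z_i\coloneqq i$ and $z_{t+i}\coloneqq B+i$ for $i\in\ul t$. Let
\[
 \Omega(z)\coloneqq\prod_{k=1}^{2t}(z-z_k),\qquad
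 d\coloneqq t!\prod_{|\ell|<t}(B+\ell),\qquad
 A^0_{sk}\coloneqq\frac d{\Omega'(z_k)}\prod_{s'\in\ul t\setminus\{s\}}(z_k+s').
\]
This matrix is Cauchy-like, with $\zeta_s=-s$. Up to sign, each $\Omega'(z_k)$
is the product of some $(i-1)!\,(t-i)!$ and $t$ distinct numbers $B+\ell$ with
$|\ell|<t$, and so it divides $d$. Both $d$ and the product over $s'$ are at
most $K$. This proves the assertion about the entries.

The polynomials $\prod_{s'\ne s}(z+s')$ form a basis of the polynomials of
degree less than $t$, so $A^0$ has rank $t$. We have
$\sum_k\pi(z_k)/\Omega'(z_k)=0$ for every polynomial $\pi$ of degree at most
$2t-2$. Comparing dimensions, we see that $A^0y=0$ holds if and only if
$y=(P(z_k))_k$ for a polynomial $P$ of degree less than $t$. We shall also use
that the Lagrange polynomials for $t$ consecutive integers, multiplied by $t!$,
have integer coefficients.

(a) Let $\pi_i$ and $P$ be the polynomials of degree less than $t$ with
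\[
 \pi_i(i-j)=t!\,x_{ij}\ \text{ for }j\in\ul t,\qquad
 P(i)=t!\,\pi_i(B)\ \text{ for }i\in\ul t .
\]
They have integer coefficients. Modulo $B+j-i$, we therefore get
\[
 P(B+j)\equiv P(i)=t!\,\pi_i(B)\equiv t!\,\pi_i(i-j)=t!^2x_{ij}.
\]
Lagrange's formula, used twice, gives
$|P(z_k)|\le t^2t!^2q\,(2B)^{2t-2}\le K$. So we may take
$y_k\coloneqq P(z_k)$.

(b) Let $y=(P(z_k))_k$ with $\deg P<t$. Since $t!\,P$ has integer coefficients,
$B+j-i$ divides $t!\,(y_{t+j}-y_i)$, and hence also $t!^3(x'_{ij}-x_{ij})$. The
last number has modulus less than $B+j-i$, and so it vanishes.
\end{proof}

\begin{Lem}\label{Lem:array}
Let $t,w,V,V_1,\ldots,V_t$ be as in Theorem~\ref{Thm:embedding}, and let
$q\coloneqq2^{\lceil4w/t\rceil}$. There are arrays
$x(\sigma)\in Q^{t\times t}$, for $\sigma\in\{0,1\}^V$, and sets
$\mathcal R_i,\mathcal C_j\subseteq Q^t$ with the following properties.

\textup{(a)} The rule $\sigma|_{V_i}\mapsto x(\sigma)_{i\cdot}$ defines a
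bijection from $\{0,1\}^{V_i}$ onto $\mathcal R_i$.

\textup{(b)} An array $x$ is of the form $x(\sigma)$ if and only if
$x_{i\cdot}\in\mathcal R_i$ and $x_{\cdot j}\in\mathcal C_j$ for all $i,j$.

The sets and the bijections can be listed in time polynomial in $q^t$.
\end{Lem}
\begin{proof}
Variables belonging to no $V_i$ may be ignored. If $v$ belongs to $V_i$ exactly
for $i=i_1<\cdots<i_k$, we introduce the \emph{links}
$\{i_1,i_2\},\ldots,\{i_{k-1},i_k\},\{i_k\}$, all labelled with $v$. Each $i$
lies in at most $2w$ links, so each link meets fewer than $4w$ others. We can
thus colour the links greedily with pairs $(j,\ell)$, where $j\in\ul t$ and
$1\le\ell\le\lceil4w/t\rceil$, so that intersecting links get different
colours.

Regard the elements of $Q$ as bit strings. Let bit $\ell$ of $x(\sigma)_{ij}$
be $\sigma(v)$ if $i$ lies in a link with colour $(j,\ell)$ and label $v$, and
let it be $0$ if $i$ lies in no link of this colour. Let $\mathcal R_i$ be the
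set of the resulting $i$th rows. Then (a) holds. Let $\mathcal C_j$ consist of
those words whose entries $i$ and $i'$ agree in bit $\ell$ whenever $\{i,i'\}$
is a link of colour $(j,\ell)$. The arrays $x(\sigma)$ satisfy the conditions
in (b). Conversely, the rows of an array satisfying them define assignments on
the $V_i$. By the column conditions, these agree on each variable along its
chain of links, and so they have a common extension $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:embedding}]
Take $q$ from Lemma~\ref{Lem:array}, $K$ from \eqref{Eq:BK}, and $A^0$ from
Lemma~\ref{Lem:congruences}. With $m\coloneqq K^3$, we shall apply
Lemma~\ref{Lem:Cauchy} to
\[
 T\coloneqq2t,\quad N\coloneqq r/2,\quad M\coloneqq2m,\quad W\coloneqq t,\quad
 A\coloneqq tmA^0 .
\]
Since $K$ is at most $2^{8w}$ times a function of $t$, we have
$n=4tK^3+2r-8t\le C_r2^{24w}$.

The set $\Gamma_M$ consists of the distinct numbers
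$\widehat y\coloneqq2y/\sqrt{m^2-y^2}$ with $y\in\Z$ and $|y|<m$. For
$|y|\le K$, we have $|\frac m2\widehat y-y|\le|y|^3/m^2\le K^{-3}$. Using the
hat coordinatewise, we obtain
\begin{equation}\label{Eq:rounding}
 \big|(A\widehat y)_s-2t(A^0y)_s\big|\le2t\cdot2tK^2\cdot K^{-3}\le\frac1{2t}
 \quad\text{for }y\in\{-K,\ldots,K\}^{2t},\ s\in\ul t .
\end{equation}
Let $y(\sigma)$ belong to $x(\sigma)$ as in Lemma~\ref{Lem:congruences}(a), and
put
\[
 \gamma^\sigma\coloneqq\widehat{y(\sigma)},\qquad
 e(\sigma)\coloneqq|A\gamma^\sigma|^2 .
\]
Then $0\le e(\sigma)\le\frac14$ by \eqref{Eq:rounding}. We take $c$ and
$p(\sigma)\coloneqq p(\gamma^\sigma)$ from Lemma~\ref{Lem:Cauchy}.

Now let the $\varphi_i$ be given. If an integer $y$ with $|y|\le K$ carries a
word from $\mathcal R_i$ in row $i$, let $h_i(\widehat y)$ be the value of
$\varphi_i$ at the corresponding assignment. If it carries a word from
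$\mathcal C_j$ in column $j$, let $h_{t+j}(\widehat y)\coloneqq0$. All
remaining values of $h_1,\ldots,h_{2t}$ are set to $-t$. These tables can be
computed in time polynomial in $K$, and
\[
 \Psi(\gamma^\sigma)=\varphi(\sigma)-e(\sigma)\quad\text{for all }\sigma .
\]

It remains to show that $\Psi(\widehat y)\le\max\varphi$ for all
$\widehat y\in\Gamma_M^{2t}$. If some $h_k(\widehat y_k)$ is $-t$, then
$\Psi(\widehat y)\le0$. Otherwise all $|y_k|$ are at most $K$. If then
$A^0y\ne0$, integrality and \eqref{Eq:rounding} give
$\Psi(\widehat y)\le t-(2t-\frac12)^2\le0$. If $A^0y=0$, then
Lemmas~\ref{Lem:congruences}(b) and~\ref{Lem:array}(b) show that the words
carried by $y$ are the rows and columns of some $x(\sigma)$, so that
$\Psi(\widehat y)\le\varphi(\sigma)$. As $\varphi\ge0$, this covers all cases,
and Lemma~\ref{Lem:Cauchy} yields \eqref{Eq:embedding} and the time bound.
\end{proof}

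The \emph{psd rank} of a nonnegative matrix $Z$ is the least $s$ for which
$Z_{ij}=\operatorname{tr}(X_iY_j)$ with positive semidefinite $s\times s$
matrices $X_i,Y_j$. Adding a nonnegative matrix of rank one increases it by at
most one. We use the following four known facts.

\begin{enumerate}
\item[(i)] If a polytope has a semidefinite lift of size $s$, then every matrix
 of values, at points of the polytope, of affine functions nonnegative on it
 has psd rank at most $s+1$. For vertices and facet inequalities, the bound $s$
 is the factorisation theorem of Gouveia, Parrilo and Thomas (2013). The stated
 version follows by taking nonnegative combinations and adding nonnegative
 constants.
\item[(ii)] A limit of matrices of psd rank at most $s$ has psd rank at most
 $s$ (Fawzi, Gouveia, Parrilo, Robinson and Thomas, 2015, Section 2).
\item[(iii)] Let $d\in\N$, and suppose that $f:\{0,1\}^m\to[0,\infty[$ does not
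 agree on $\{0,1\}^m$ with a sum of squares of polynomials of degree at most
 $d$. For $\nu\ge2m$, consider the matrix with entries
 $f(x_{i_1},\ldots,x_{i_m})$, with rows indexed by
 $1\le i_1<\cdots<i_m\le\nu$ and columns by $x\in\{0,1\}^\nu$. Its psd rank is
 at least $C_f(\nu/\log\nu)^{d/4}$, for some $C_f>0$. This is contained in Lee,
 Raghavendra and Steurer (2015, Theorem 1.8).
\item[(iv)] There is an $\alpha>0$ such that, for every large $t$, some
 unsatisfiable list of $t$ parity equations, each in three Boolean variables,
 admits a linear functional on the real functions on the cube with the
 following properties. It takes the value $1$ at the constant $1$ and at the
 indicator of each equation, and it is nonnegative on squares of polynomials of
 degree at most $\lceil\alpha t\rceil$ (Grigoriev, 2001; Schoenebeck, 2008).
 Equations may be repeated here, so that all large $t$ occur.
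\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{Thm:lifts}]
Let $r$ be large and even, and put $t\coloneqq\lfloor(r-2)/8\rfloor\ge r/16$.
Take a list of equations as in (iv), in $m$ variables, and let $f$ be the
number of violated equations minus $\frac12$. Then $f>0$, while the functional
in (iv) takes the value $-\frac12$ at $f$. So (iii) applies with
$d=\lceil\alpha t\rceil$.

For large $n$, let $k$ be the largest integer with $C_r2^{72k}\le n$, and put
$\nu\coloneqq2^k\ge\frac12(n/C_r)^{1/72}$. Let $V\coloneqq\ul m\times\ul k$,
and identify $\sigma\in\{0,1\}^V$ with a tuple
$(i_1,\ldots,i_m)\in\ul\nu^{\,m}$ through binary expansions. For
$x\in\{0,1\}^\nu$, write $x_\sigma\coloneqq(x_{i_1},\ldots,x_{i_m})$, and let
$\varphi^x(\sigma)$ be the number of equations satisfied by $x_\sigma$. Then
$\varphi^x\le t-1$. Also, $\varphi^x$ has the form required in
Theorem~\ref{Thm:embedding}, with $w=3k$ and with sets $V_i$ not depending on
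$x$. That theorem provides $n'\le n$ and $e$, and for each rational $\eps>0$ it
provides a vector $c_\eps$, points $p_\eps(\sigma)$ and functions $g^x_\eps$.

Suppose that each $\cP(n,c_\eps)$ has a semidefinite lift of size at most $s$.
A Bernoulli convolution is concentrated on $\{0,\ldots,n'\}$ exactly if at most
$n'$ of its parameters are nonzero. Hence $\cP(n',c_\eps)$ is the face of
$\cP(n,c_\eps)$ on which the masses at $n'+1,\ldots,n$ vanish, and so it has
such a lift too. By \eqref{Eq:embedding}, the affine function
$P\mapsto t-1+\eps-Pg^x_\eps$ is nonnegative on this face. By (i), the matrix
\[
 Z_\eps(\sigma,x)\coloneqq t-1+\eps-\BC_{p_\eps(\sigma)}\,g^x_\eps
\]
has psd rank at most $s+1$. As $\eps\to0$, it converges by
\eqref{Eq:embedding} to the matrix with entries
\[
 t-1-\varphi^x(\sigma)+e(\sigma)=f(x_\sigma)-\big(\tfrac12-e(\sigma)\big).
\]
The numbers $\frac12-e(\sigma)$ are positive and do not depend on $x$. Using
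(ii), we conclude that $(f(x_\sigma))_{\sigma,x}$ has psd rank at most $s+2$.
It contains the matrix from (iii) as a submatrix, and therefore
\[
 s+2\ge C_f(\nu/\log\nu)^{\alpha r/64}.
\]
Fix any $\vartheta$ with $0<\vartheta<\alpha/(64\cdot72)$. For $n\ge n_0(r)$,
the last inequality fails for $s=\lfloor n^{\vartheta r}\rfloor$. So one of the
$c_\eps$ is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:algorithms}]
We take $\eps=\frac18$ throughout.

(a) It is NP-hard to decide whether given positive integers $u_1,\ldots,u_T$
admit signs with $\sum_j\pm u_j=0$ (Karp, 1972). Apply Lemma~\ref{Lem:Cauchy}
to the single row $A=(u_1,\ldots,u_T)$, with $M=3$, $N=2T+1$, $W=1$ and all
$h_j=0$. Then $r=4T+2$ and $n=7T+4\le2r$. Since $\Gamma_3=\{\pm1/\sqrt2\}$, we
have $\max\Psi=0$ if suitable signs exist, and $\max\Psi\le-\frac12$ otherwise.
After replacing $g$ by $4g+\frac32$, the maximum \eqref{Eq:max} is at least $1$
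in the first case and at most $0$ in the second.

For (b) and (c), we apply Theorem~\ref{Thm:embedding} and replace $g$ by
$2(g-t+\frac78)$. By \eqref{Eq:embedding}, the maximum \eqref{Eq:max} is then
at least $1$ if some $\sigma$ makes all $\varphi_i$ equal to $1$, and at most
$0$ otherwise.

(b) Deciding whether a graph on $\nu\ge2$ vertices has a clique of size
$k\ge2$ is W[1]-hard in $k$ (Downey and Fellows, 1995). Let $\sigma$ consist of
$k$ strings of $\lceil\log_2\nu\rceil$ bits. For each of the $t=\binom k2$
pairs of strings, let one $\varphi_i$ indicate that they name adjacent
vertices. With $r=8t+2$ and $w=2\lceil\log_2\nu\rceil$, we get
$n\le C_r(2\nu)^{48}$. This is a parameterised reduction.

(c) Fix an even $r\ge10$, and put $t\coloneqq\lfloor(r-2)/8\rfloor\ge r/16$.
Split the $m$ clauses of a 3-CNF formula into $t$ groups of size at most
$\lceil m/t\rceil$, and let $\varphi_i$ indicate that all clauses of group $i$
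hold. We may take $w=3\lceil m/t\rceil$. The resulting instance is produced in
time $O(2^{Cm/r})$, where $C$ is absolute and the implied constant depends on
$r$. An algorithm with running time $O(L^{\vartheta'r})$ would thus decide
satisfiability in time $O(2^{Cm/r}+2^{C\vartheta'm})$. For
$\vartheta'\coloneqq\delta/C$ and $r\ge C/\delta$, this contradicts the
exponential time hypothesis.
\end{proof}

\section*{References}
{\footnotesize
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Chebyshev, P.L. (1846). D\'emonstration \'el\'ementaire d'une proposition
 g\'en\'erale de la th\'eorie des probabilit\'es.
 \emph{J. Reine Angew. Math.} \textbf{33}, 259--267.
\item Clos, C. (1953). A study of non-blocking switching networks.
 \emph{Bell System Tech. J.} \textbf{32}, 406--424.
\item Diakonikolas, I., Kane, D.M. and Stewart, A. (2016). Properly learning
 Poisson binomial distributions in almost polynomial time.
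 \emph{Proc. COLT 2016}. arXiv:1511.04066.
\item Downey, R.G. and Fellows, M.R. (1995). Fixed-parameter tractability and
 completeness II: On completeness for W[1].
 \emph{Theoret. Comput. Sci.} \textbf{141}, 109--131.
\item Fawzi, H., Gouveia, J., Parrilo, P.A., Robinson, R.Z. and Thomas, R.R.
 (2015). Positive semidefinite rank.
 \emph{Math. Program.} \textbf{153}, 133--177.
\item Gourv\`es, L., Harutyunyan, A., Lampis, M. and Melissinos, N. (2021).
 Filling crosswords is very hard. \emph{Proc. ISAAC 2021}.
\item Gouveia, J., Parrilo, P.A. and Thomas, R.R. (2013). Lifts of convex sets
 and cone factorizations. \emph{Math. Oper. Res.} \textbf{38}, 248--264.
\item Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz
 calculus proofs for the parity.
 \emph{Theoret. Comput. Sci.} \textbf{259}, 613--622.
\item Hoeffding, W. (1956). On the distribution of the number of successes in
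 independent trials. \emph{Ann. Math. Statist.} \textbf{27}, 713--721.
\item Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have
 strongly exponential complexity?
 \emph{J. Comput. System Sci.} \textbf{63}, 512--530.
\item Karp, R.M. (1972). Reducibility among combinatorial problems. In
 \emph{Complexity of Computer Computations}, Plenum, 85--103.
\item Lee, J.R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the
 size of semidefinite programming relaxations.
 \emph{Proc. STOC 2015}. arXiv:1411.6317.
\item Lien, A. and Schabert, R. (2024). Shellable slices of hyperbolic
 polynomials and the degree principle. arXiv:2402.05702.
\item Mattner, L. (2022). Extreme expectations of Bernoulli convolutions given
 their first few moments are attained at shifted convolutions of as few
 binomials. arXiv preprint, April 2022.
\item Renegar, J. (1992). On the computational complexity and geometry of the
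 first-order theory of the reals, Part I.
 \emph{J. Symbolic Comput.} \textbf{13}, 255--299.
\item Riener, C. (2012). On the degree and half-degree principle for symmetric
 polynomials. \emph{J. Pure Appl. Algebra} \textbf{216}, 850--856.
\item Riener, C. and Schabert, R. (2022). Linear slices of hyperbolic
 polynomials and positivity of symmetric polynomial functions.
 arXiv:2203.08727.
\item Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain
 $k$-CSPs. \emph{Proc. FOCS 2008}, 593--602.
\item Timofte, V. (2003). On the positivity of symmetric polynomial functions.
 Part I: General results. \emph{J. Math. Anal. Appl.} \textbf{284}, 174--190.
\end{list}}
\end{document}
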